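# THE SINGULAR CASE IN OPTIMAL DESIGN, FOR TYPICAL SMOOTH REGRESSION MODELS

Claude

*Autonomous unpublished manuscript*

Let $s$ of the $k$ parameters of a regression model be of interest, and let the design space be a compact $q$-dimensional region whose boundary is smooth apart from corners. Let the criterion satisfy smoothness, convexity and monotonicity conditions which hold for $D_s$- and $L$-optimality. For an open dense set of $C^2$ regression functions, the optimal design is shown to be unique, with information matrix of rank $\min(n,k)$, where $n$ is the number of support points. A typical singular optimum is therefore saturated. The values of $n$ which occur on open sets of models are exactly the integers from $\max\{s,\,sk/(s+q)\}$ to $s(2k-s+1)/2$. For the models in the open dense set, an explicit equivalence theorem holds. If the optimum has corank $r\ge1$, a log determinant barrier of weight $\varepsilon$ costs $r\varepsilon+o(\varepsilon)$, and the displaced mass solves an $r$-parameter $D$-optimal design problem in the limit.

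*Key words and phrases.* Singular optimal designs, saturated designs, $D_s$-optimality, $L$-optimality, genericity, barrier methods.

**1. Introduction.** This paper determines which singular optimal designs can survive a small change in the regression functions. Atwood [4] constructs design sequences which converge even when the optimal information matrix is singular. He tries them on a symmetric polynomial problem whose optimal design has one support point too few. Such problems demand care both in equivalence theorems (Kiefer [11], Silvey [15], Pukelsheim [14]) and in computation (Ahipasaoglu and Todd [1]). In all of that work the model is fixed, and every kind of degeneracy must be allowed for. We ask which kinds are typical.

The answer, under the assumptions of Section 2, has two sides. Singularity is not an accident: whenever there is a nuisance parameter, the optimum is singular throughout an open set of models. But for typical models it arises in only one way, by a shortage of support points. Linear dependence among the regression vectors, beyond that forced by their number, does not occur. We also find exactly how large the shortage can be. Sections 3 and 4 give consequences for sliding support points and for barrier methods, two of the techniques considered in [4]. Section 5 shows that the singularity in the example of [4] is stable.

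The closest results known to us lie outside design theory. Alizadeh, Haeberly and Overton [2] and Pataki [13] restrict the ranks of solutions of semidefinite programs, and conditions (R2) and (R3) below are analogues of the nondegeneracy conditions in [2]. Using Sard's theorem to prove generic nondegeneracy is standard [10], and (R1) is of the type used by Duval and Peyré [6] for stable recovery of spikes. For $s=1$, our lower bound on $n$ is the dimension count used for Carathéodory numbers by di Dio and Schmüdgen [5]. Within design theory, Melas [12] follows optimal designs along families of models by the implicit function theorem. The upper bound on $n$ is classical; see [14], and Harman [8] for a recent version. What appears to be new is the rank formula, the exact range of $n$, and the limit in Section 4.

"Typical" refers here to perturbation of all the regression functions, except that an intercept may be held fixed. A particular model may be exceptional, and has to be checked against (R1)–(R4).

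We first fix notation. An observation at $x\in\mathcal X$ has mean $f^T(x)\theta$, and observations are uncorrelated with equal variance. Write $f=(y,z)$, where $y\in\mathbb R^s$ belongs to the parameters of interest $\theta_1$, and $z\in\mathbb R^p$, $p=k-s$, belongs to the nuisance parameters. A design $\xi$ is a probability measure on $\mathcal X$, and $M(\xi)=\int ff^T d\xi$ is partitioned accordingly. The information matrix for $\theta_1$ is $M^*=M_{11}-M_{12}M_{22}^-M_{21}$. It satisfies

$$\operatorname{rank}M=\operatorname{rank}M^*+\operatorname{rank}M_{22}. \tag{1.1}$$

For an $s\times p$ matrix $B$ put $a(x)=y(x)-Bz(x)$. If $B_\xi M_{22}=M_{12}$, then

$$\int aa^Td\xi=M^*+(B-B_\xi)M_{22}(B-B_\xi)^T\ \ge\ M^*, \tag{1.2}$$

with equality iff $\int az^Td\xi=0$. Inequalities between symmetric matrices refer to the nonnegative definite ordering.

A small case shows what is at issue. Let $q=1$, $k=3$, $s=2$, so that $z$ is a scalar. A design which estimates $\theta_1$ is singular iff it is supported on zeros of $z$. Simple interior zeros persist when $f$ is perturbed. If there are three of them, the best design confined to them may use all three, and this too can persist. One might expect such a design to be optimal throughout some open set of models. It cannot be, although a design on two zeros can. Each interior support point will impose a linear condition on $B$, and $B$ has only two entries.

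**2. Main results.** The criterion to be minimized is $\Phi(\xi)=\Psi[M^*(\xi)]$.

ASSUMPTIONS.

1. $\mathcal X$ is a nonempty compact subset of $\mathbb R^q$, $q\ge1$. Near each of its points there are smooth coordinates, with that point as origin, in which $\mathcal X$ is defined by the nonnegativity of some (possibly none) of the coordinates.
2. $1\le s<k$, and $f$ is the restriction to $\mathcal X$ of a $C^2$ function.
3. $\Psi$ is smooth on the positive definite $s\times s$ matrices, with positive definite Hessian, and $G(C)=-\nabla\Psi(C)$ is positive definite. $\Psi(C)\to\infty$ as $C$ approaches a singular matrix, and $\Psi=\infty$ at singular matrices.

Smooth means $C^\infty$. Cubes, simplices and balls satisfy Assumption 1. At a point $x$, call the constrained coordinates *bound* and the others *free*, and let $q(x)$ be the number of free ones. Varying the free coordinates moves $x$ in its *face*. The symbol $D$ denotes differentiation in the free coordinates. Models $f$ are given the $C^2$ norm on $\mathcal X$.

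Assumption 3 covers $D_s$-optimality, $\Psi(C)=-\log|C|$. It also covers $\Psi(C)=\operatorname{tr}AC^{-1}$ with $A$ positive definite, to which $L$-optimality reduces by equation (1.5) of [4]. Put

$$N=s(s+1)/2+sp=s(2k-s+1)/2.$$

Given $\xi$ and $B$ with $C=\int aa^Td\xi$ nonsingular, write

$$G=G(C),\qquad \gamma=\operatorname{tr}GC>0,\qquad \varphi(x)=a^T(x)Ga(x)-\gamma .$$

Call $B$ a *certificate* for $\xi$ if $\int az^Td\xi=0$ and $\varphi\le0$ on $\mathcal X$. Since $\int\varphi\,d\xi=0$, the function $\varphi$ then vanishes on the support of $\xi$. The first lemma is a form of the known equivalence theorem [14]. We prove it in the form needed here.

LEMMA 2.1. *Let Assumptions 1–3 hold.*

(a) *If $B$ is a certificate for $\xi$, then for every design $\xi'$*

$$\Phi(\xi')-\Phi(\xi)\ge-\int\varphi\,d\xi'\ge0. \tag{2.1}$$

*A design $\xi'$ is optimal iff it is supported on $\{\varphi=0\}$ and $\int(aa^T,az^T)\,d\xi'=(C,0)$.*

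(b) *If the components of $f$ are linearly independent, there is a design with a certificate and with $n\le N$ support points.*

PROOF. (a) We may suppose $\Phi(\xi')<\infty$. Put $C'=\int aa^Td\xi'$. By (1.2) and convexity,

$$\Phi(\xi')\ge\Psi(C')\ge\Psi(C)-\operatorname{tr}G(C'-C)=\Phi(\xi)-\int\varphi\,d\xi'.$$

The first inequality is strict unless $M^*(\xi')=C'$, and the second is strict unless $C'=C$. This proves (a).

(b) By (1.2), $\Phi(\xi)=\sup_B\Psi(\int aa^Td\xi)$. So $\Phi$ is weakly lower semicontinuous, and an optimal $\xi$ exists. Let $C=M^*(\xi)$, which is nonsingular. Also by (1.2), $M^*$ is concave. Hence $\Psi[(1-\alpha)C+\alpha M^*(\xi')]\ge\Psi(C)$ for every $\xi'$ and $0\le\alpha\le1$. Differentiating at $\alpha=0$ gives $\operatorname{tr}GM^*(\xi')\le\gamma$. By the minimax theorem,

$$\inf_B\max_x a^TGa=\max_{\xi'}\min_B\int a^TGa\,d\xi'=\max_{\xi'}\operatorname{tr}GM^*(\xi')=\gamma .$$

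The infimum is attained, because the components of $z$ are independent. A minimizing $B$ has $\int a^TGa\,d\xi\le\operatorname{tr}GM^*(\xi)$. It therefore gives equality in (1.2), and is a certificate.

Now $(C,0)$ is in the convex hull of the pairs $(aa^T,az^T)$ at the zeros of $\varphi$. These lie in a space of dimension $N$. By Carathéodory's theorem for cones, $(C,0)$ is a positive combination of at most $N$ of them. Taking the trace of the first component against $G$ shows that the coefficients sum to 1. They define a design with the same certificate. □

For a design with weights $w_i>0$ at distinct points $x_1,\dots,x_n$, write $a_i$, $z_i$, $Da_i$, $Dz_i$ for the values at $x_i$. Call the model $f$ *regular* if some such design has a certificate for which the following conditions hold.

(R1) $\varphi<0$ off the support. At each $x_i$, the matrix $D^2\varphi$ is negative definite, and the derivative of $\varphi$ in each bound coordinate is negative.

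(R2) The $n$ pairs $(a_ia_i^T,\ a_iz_i^T)$ are linearly independent.

(R3) The only $s\times p$ matrix $E$ with $Ez_i=0$ and $a_i^TGE\,Dz_i=0$ for all $i$ is $E=0$.

(R4) The vectors $f(x_1),\dots,f(x_n)$ have rank $\min(n,k)$.

Although $\Phi$ may be discontinuous at a singular design, the function

$$\Lambda(x,w,B)=\Psi\Big(\sum_i w_i\,a(x_i)a^T(x_i)\Big)$$

is $C^2$ wherever it is finite. Here each $x_i$ varies in its face, and $\sum w_i=1$. Up to invertible factors, the equations for a critical point of $\Lambda$ are

$$a_i^TGa_i=\gamma\quad(1\le i\le n), \tag{2.2}$$

$$\sum_i w_ia_iz_i^T=0, \tag{2.3}$$

$$a_i^TG\,Da_i=0\quad(1\le i\le n). \tag{2.4}$$

One equation in (2.2) is redundant, since $\sum w_ia_i^TGa_i=\gamma$ identically. A finitely supported design and its certificate satisfy (2.2)–(2.4), because each $x_i$ maximizes $\varphi$.

LEMMA 2.2. *Under Assumptions 1–3, let $B$ be a certificate for a finitely supported design, with every $D^2\varphi(x_i)$ negative definite. Then the Hessian of $\Lambda$ at $(x,w,B)$ is nonsingular iff* (R2) *and* (R3) *hold.*

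PROOF. Let $(\zeta,\eta,E)$ be an increment of $(x,w,B)$, with $\sum\eta_i=0$. By (2.3), the first order change in $C$ does not involve $E$. It is

$$\dot C=\sum\eta_ia_ia_i^T+\sum w_i(Da_i\zeta_ia_i^T+a_i\zeta_i^TDa_i^T).$$

Using (2.4), the second derivative of $\Lambda$ is $Q(\zeta,\eta)+2K(\zeta,\eta;E)-P(E)$, where

$$\begin{aligned}
Q&=\Psi''(C)[\dot C,\dot C]-\sum w_i\,\zeta_i^TD^2\varphi(x_i)\zeta_i,\\
K&=2\sum(\eta_ia_i+w_iDa_i\zeta_i)^TGEz_i+2\sum w_i\,a_i^TGE\,Dz_i\zeta_i,\\
P&=2\sum w_i\,z_i^TE^TGEz_i.
\end{aligned}$$

The forms $Q$ and $P$ are nonnegative. Pairing a null vector $(\zeta,\eta,E)$ of the Hessian with $(\zeta,\eta,-E)$ gives $Q+P=0$. This means

$$\zeta=0,\qquad \sum\eta_ia_ia_i^T=0,\qquad Ez_i=0\ \text{ for all } i .$$

An increment with these properties is a null vector iff $K(\zeta,\eta;\cdot)=0$ and $K(\cdot,\cdot\,;E)=0$. These conditions read $\sum\eta_ia_iz_i^T=0$ and $a_i^TGE\,Dz_i=0$ for all $i$. Finally, $\sum\eta_ia_ia_i^T=0$ already implies $\sum\eta_i=0$, by (2.2). So a nonzero null vector exists iff (R2) or (R3) fails. □

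THEOREM 2.1. *Under Assumptions 1–3, a regular model has a unique optimal design $\xi^*$, and $\xi^*$ has a unique certificate. If $\xi^*$ has $n$ support points, then*

$$\operatorname{rank}M(\xi^*)=\min(n,k),\qquad \max\Big\{s,\frac{sk}{s+q}\Big\}\le n\le N. \tag{2.5}$$

*More precisely, $s(k-n)\le\sum_iq(x_i)$. All models sufficiently near $f$ are regular, with the same $n$. Their optimal support points, weights and certificates depend continuously on the model.*

PROOF. By Lemma 2.1(a) and (R1), every optimal design is supported on the $x_i$. By the same lemma and (R2), its weights are the $w_i$.

If $B+E$ is another certificate, then (1.2) gives $Ez_i=0$ for all $i$. So the $a_i$ and $G$ are unchanged. Subtracting the two versions of (2.4) and using (R3) gives $E=0$.

The rank formula is (R4). Also $n\le N$ by (R2), and $n\ge s$ because $C$ is nonsingular. Suppose $n<k$. By (1.1), the $z_i$ span a space of dimension $n-s$. The matrices $E$ which annihilate them form a space of dimension $s(k-n)$. By (R3), the $\sum q(x_i)$ remaining linear conditions reduce this space to zero. Hence $s(k-n)\le\sum q(x_i)\le qn$, which completes (2.5).

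The first two derivatives of $\Lambda$ are jointly continuous in $(x,w,B)$ and $f$. By Lemma 2.2 and the implicit function theorem, each $f'$ near $f$ has a critical point $(x',w',B')$ which depends continuously on $f'$. Its function $\varphi'$ is close to $\varphi$ in $C^2$, and $\varphi'(x_i')=0$, $D\varphi'(x_i')=0$.

On a fixed small coordinate box at $x_i$, the function $\varphi'$ is strictly decreasing in the bound coordinates and strictly concave in the free ones. So $\varphi'<0$ there except at $x_i'$. Outside these boxes $\varphi$ is bounded away from zero, so again $\varphi'<0$. Thus $B'$ is a certificate, and (R1) holds. Each of (R2)–(R4) says that some matrix has maximal rank, so they persist as well. □

THEOREM 2.2. *Under Assumptions 1–3, the regular models form an open dense set. In fact, let $f_0$ be smooth, and let $\mathcal P$ be the space of $\mathbb R^k$-valued polynomials of degree at most $3N+2$. Then $f_0+\pi$ is regular for Lebesgue almost every $\pi\in\mathcal P$.*

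PROOF. Openness is part of Theorem 2.1. Smooth models are dense, so it is enough to prove the last assertion.

A polynomial in $\mathcal P$ can be given arbitrary derivatives of orders 0, 1 and 2 at any $N+1$ distinct points. To adjust them at one point without disturbing the others, multiply a quadratic by the cubes of $N$ affine functions. Each of these is chosen to vanish at one of the other points and not at the given one.

Since $k\le N$, the determinant of the values of $f_0+\pi$ at $k$ fixed distinct points is a nonzero polynomial in $\pi$. So for almost every $\pi$, Lemma 2.1(b) supplies a design with a certificate and with $n\le N$ points. We show that, outside a null set of $\pi$, every such design satisfies (R1)–(R4).

Fix $n\le N$, and a coordinate patch of a face for each $x_i$. Countably many such choices cover all cases. Let $\mathcal Z$ be the set of $(x,w,B,\pi)$ which satisfy (2.2)–(2.4), with distinct $x_i$, positive weights and nonsingular $C$.

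*Step 1: the structure of $\mathcal Z$.* By the interpolation property, we may choose affine coordinates on $\mathcal P$ which include the $a_i$, the $z_i$, and the first and second derivatives of $a$ at the $x_i$. Locally they can be chosen to depend smoothly on $(x,B)$.

In these coordinates, (2.2) involves only $w$ and the $a_i$. At a solution, consider the variation

$$\dot a_i=\tau_ia_i,\qquad \dot w_i=-2\tau_iw_i,\qquad \sum w_i\tau_i=0. \tag{2.6}$$

It leaves $C$ fixed to first order, and changes $a_i^TGa_i-\gamma$ at rate $2\gamma\tau_i$. So the first $n-1$ equations of (2.2) have independent differentials.

Given $w$ and the $a_i$, equations (2.3) are linear in the $z_i$. They have full rank because the $a_i$ span $\mathbb R^s$. Equations (2.4) are linear in the $Da_i$, and have full rank because $Ga_i\ne0$.

The whole system therefore has surjective differential. There are as many equations as variables in $(x,w,B)$, so $\mathcal Z$ is a manifold of dimension $\dim\mathcal P$. Locally it is a vector bundle over the manifold of $(x,w,B,a_1,\dots,a_n)$ satisfying (2.2). A fibre consists of all values of the remaining coordinates which satisfy (2.3) and (2.4).

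The projection $\mathcal Z\to\mathcal P$ is critical exactly where the Hessian of $\Lambda$ is singular. By Sard's theorem, for almost every $\pi$ this happens at no point of $\mathcal Z$ above $\pi$.

*Step 2: three null subsets of $\mathcal Z$.* Let $Z$ be the $n\times p$ matrix with rows $z_i^T$. In a fibre, its columns range independently over the space

$$\Big\{c\in\mathbb R^n:\sum w_ic_ia_i=0\Big\}, \tag{2.7}$$

which has dimension $n-s$. Off a proper algebraic subset of the fibre, $Z$ has rank $\min(n-s,p)$. By (1.1), this is (R4).

Next, $D^2\varphi(x_i)$ contains the term $2\sum_j(Ga_i)_jD^2a^{(j)}(x_i)$, where $a^{(j)}$ is the $j$th component of $a$. The second derivatives are unrestricted in the fibre. So if $q(x_i)>0$, then $|D^2\varphi(x_i)|$ is a nonzero polynomial on the fibre. Likewise, the derivative of $\varphi$ in a bound coordinate at $x_i$ is a nonzero linear function on the fibre.

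By Fubini's theorem, the subset of $\mathcal Z$ where (R4) fails, or where one of these quantities vanishes, is null. A smooth map between manifolds of equal dimension takes null sets to null sets. So its projection is null in $\mathcal P$.

*Step 3: further zeros of $\varphi$.* Suppose the function $\varphi$ of a certificate vanishes at a point $x_0$ outside the support. Then $x_0$ is a maximum, so

$$a_0^TGa_0=\gamma,\qquad a_0^TG\,Da_0=0 .$$

Adjoin $x_0$, varying in a patch of its face, to the variables. Adjoin $a_0$ and $Da_0$ to the coordinates on $\mathcal P$. There are $q(x_0)$ new variables and $q(x_0)+1$ new equations. These equations have full rank in $(a_0,Da_0)$, on which the earlier equations do not depend. The solutions thus form a manifold of dimension $\dim\mathcal P-1$, whose projection is null.

Now take $\pi$ outside all these null sets. At the maxima $x_i$, the matrices $D^2\varphi$ are nonpositive definite and the bound derivatives are nonpositive. Steps 2 and 3 therefore give (R1) and (R4). Step 1 and Lemma 2.2 give (R2) and (R3). □

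REMARK. Theorem 2.2 also holds within the class of models whose first nuisance function is the constant 1, that component not being perturbed. In Step 1, group the first column of (2.3), $\sum w_ia_i=0$, with (2.2). Add a common vector $e$ to each $\dot a_i$ in (2.6). Then $C$ is still fixed to first order, and the equations change at rates

$$2\gamma\tau_i+2a_i^TGe,\qquad e-\sum w_i\tau_ia_i .$$

If these all vanish, then $(I+CG/\gamma)e=0$. Since $CG$ has positive eigenvalues, $e=0$ and $\tau=0$. Counting dimensions gives surjectivity. In Step 2, the first column of $Z$ is a fixed nonzero vector of (2.7) and the others are free, so the generic rank is unchanged. The rest of the proof is the same.

The next theorem shows that nothing more can be said about $n$.

THEOREM 2.3. *Let $\mathcal X$ and $\Psi$ satisfy Assumptions 1 and 3, and let $1\le s<k$. For every integer $n$ in the range* (2.5), *there is a smooth regular model whose optimal design has $n$ support points.*

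PROOF. Choose $(b_i,c_i)\in\mathbb R^s\times\mathbb R^p$, $1\le i\le n$, such that

- every $s$ of the $b_i$ are independent;
- the vectors $(b_i,c_i)$ have rank $\min(n,k)$;
- the pairs $(b_ib_i^T,b_ic_i^T)$ are independent.

Each requirement holds off a proper algebraic set. For the last, note that pairs $(bb^T,bc^T)$ span a space of dimension $N\ge n$.

Put $C=\sum b_ib_i^T$, and replace $c_i$ by $c_i-(\sum_jc_jb_j^T)C^{-1}b_i$. This preserves the three properties and makes $\sum b_ic_i^T=0$. With $G=G(C)$ and $\gamma=\operatorname{tr}GC$, define

$$w_i=b_i^TGb_i/\gamma,\qquad a_i=b_i/\sqrt{w_i},\qquad z_i=c_i/\sqrt{w_i}.$$

Then $\sum w_i=1$ and $\sum w_ia_ia_i^T=C$, and (2.2) and (2.3) hold.

Take distinct interior points $x_i$. Take smooth functions $0\le\beta_i\le1$ with disjoint supports, such that $\beta_i$ equals 1 only at $x_i$ and has a nondegenerate maximum there. Let $y=\sum\beta_ia_i$, and let $z$ be smooth with $z(x_i)=z_i$. For $B=0$ we get $\varphi=\gamma(\sum\beta_i^2-1)$. So $B=0$ is a certificate, and (R1), (R2) and (R4) hold.

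If $n\ge k$, the $z_i$ span $\mathbb R^p$ and (R3) follows. Otherwise let $r=k-n$, and choose $e_1,\dots,e_r$ which together with the $z_i$ span $\mathbb R^p$. List $s$ copies of $e_1$, then $s$ copies of $e_2$, and so on. Deal this list cyclically to the $n$ points. Since $rs\le qn$, no point receives more than $q$ vectors. Since $s\le n$, the copies of each $e_l$ go to different points.

Choose $z$ so that the vectors received by $x_i$ are among the columns of $Dz_i$. For $E$ as in (R3), each $Ee_l$ is then orthogonal to $s$ independent vectors $Ga_i$. So $Ee_l=0$ for all $l$, and $E=0$. □

COROLLARY 2.1. *Under Assumptions 1–3, there is a nonempty open set of models, each having an optimal design with $n$ support points and rank $m$, iff $m=\min(n,k)$ and $n$ is in the range* (2.5).

PROOF. Such an open set contains a regular model by Theorem 2.2, and Theorem 2.1 applies. The converse follows from Theorems 2.3 and 2.1. □

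The value $n=k-1$ is always in the range, since $s\le k-1$. Thus the singular case is stable for some models in every dimension.

**3. Techniques for checking and moving support points.** Throughout this section Assumptions 1–3 hold and $f$ is regular.

A. *An explicit equivalence theorem.* It is remarked in [4] that the valid equivalence theorems for singular designs do not give $\varphi$ explicitly. For regular models, $\varphi$ is found by linear algebra. Given a finitely supported design, (2.3) is linear in $B$ and determines the $a_i$, $C$ and $G$. Equations (2.4) are then linear in $B$ too.

COROLLARY 3.1. *A design is optimal iff it is finitely supported, $M^*$ is nonsingular, equations* (2.3) *and* (2.4) *have exactly one solution $B$, and the resulting $\varphi$ is nonpositive.*

PROOF. Sufficiency is Lemma 2.1(a). At $\xi^*$ the certificate is a solution, and there is no other by (R3). □

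B. *Sliding support points.* The support points of a singular optimum cannot be moved freely.

THEOREM 3.1. *Suppose $r=k-n\ge1$. Among the $n$-tuples near the support of $\xi^*$, with each point kept in its face, those which support a design with finite $\Phi$ form a $C^2$ submanifold of codimension $rs$.*

PROOF. Nearby tuples have independent regression vectors. By (1.1), $\Phi$ is finite iff the weights permit and the matrix $Z(x)$ with rows $z^T(x_i)$ has rank $n-s$; any positive weights will then do. The $n\times p$ matrices of that rank form a manifold of codimension $rs$. Its normal space at $Z$ consists of the $Y$ with $Y^TZ=0$ and $YZ^T=0$.

At the optimum, by (2.3), these are the matrices with rows $w_ia_i^TGE$, where $Ez_j=0$ for all $j$. Such a matrix is orthogonal to all derivatives of $Z(x)$ iff $a_i^TGE\,Dz_i=0$ for all $i$. So (R3) says that $x\mapsto Z(x)$ is transversal to the manifold, and the result follows. □

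C. *Newton's method.* Theorem 3.1 obstructs an unconstrained quadratic approximation of $\Phi$, but not one of $\Lambda$. If $f$ is $C^3$, Lemma 2.2 shows that Newton's method for (2.2)–(2.4) converges quadratically from any sufficiently close starting point with the correct faces. No additional support point is needed, and the matrix to be inverted is nonsingular at the limit. This is the local method of semi-infinite programming [9]. Theorem 2.2 shows that its hypothesis typically holds, whether or not $M(\xi^*)$ is singular. The intermediate designs need not have finite $\Phi$.

**4. Barrier methods and the price of nonsingularity.** Section 4 of [4] replaces $\Phi$ by $\Phi-\varepsilon\log|M_{22}|$, a criterion also proposed by Atkinson and Cox [3]. For $D_s$-optimality, the argument given there bounds the resulting loss by $(k-s)\varepsilon$. We find the loss asymptotically, and locate the mass which the barrier displaces. There is an analogy with limits of central paths in semidefinite programming [7].

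Let $f$ be regular, with $r=k-n\ge1$. Let $a$ and $g=-\varphi$ be defined by the certificate of $\xi^*$. After an orthogonal change of the nuisance coordinates, $z=(v,u)$, where $u\in\mathbb R^r$ vanishes on the support of $\xi^*$ and $V=\int vv^Td\xi^*$ is nonsingular. If $n=s$, then $v$ is absent and $|V|=1$. Off the support, define

$$h(x)=u(x)/\sqrt{g(x)} .$$

By (R1), $g$ is at least a positive multiple of the squared distance to the support. So $h$ is bounded. Its components are linearly independent, by (R3). Let $\mathcal H$ be the closed convex hull of the matrices $h(x)h^T(x)$. Let $H$ be the unique element of $\mathcal H$ with largest determinant. Thus $H$ is the $D$-optimal information matrix for the regression function $h$.

Write $\ell(\xi)=\Phi(\xi)-\Phi(\xi^*)$.

THEOREM 4.1. *Under Assumptions 1–3, let $f$ be regular with $r=k-n\ge1$.*

(a) *As $\delta\downarrow0$,*

$$\sup\{|M_{22}(\xi)|:\ell(\xi)\le\delta\}=|V|\,|H|\,\delta^r\,(1+o(1)).$$

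(b) *Let $\xi_\varepsilon$ minimize $\Phi-\varepsilon\log|M_{22}|$, and let $\nu_\varepsilon$ be the probability measure proportional to $g\,d\xi_\varepsilon$. As $\varepsilon\downarrow0$, we have $\xi_\varepsilon\to\xi^*$ weakly, and*

$$\ell(\xi_\varepsilon)=r\varepsilon+o(\varepsilon),\qquad \int g\,d\xi_\varepsilon=r\varepsilon+o(\varepsilon),\qquad \int hh^Td\nu_\varepsilon\to H .$$

Part (a) concerns a constrained criterion in the sense of Stigler [16]. For $D_s$-optimality, (b) says that the efficiency of $\xi_\varepsilon$ is $1-r\varepsilon/s+o(\varepsilon)$.

PROOF. We begin with an upper bound. Let $M_{22}(\xi)$ be nonsingular, and put $t=\int g\,d\xi$. Then $0<t\le\ell(\xi)$, by (2.1). Also $\int uu^Td\xi=tH(\xi)$, where

$$H(\xi)=t^{-1}\int hh^Tg\,d\xi\in\mathcal H .$$

If $\ell(\xi)\to0$, then $\xi\to\xi^*$ by compactness, lower semicontinuity and uniqueness. Fischer's determinant inequality then gives

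$$|M_{22}(\xi)|\le|V|\,t^r\,|H(\xi)|\,(1+o(1)). \tag{4.1}$$

For a lower bound, let $\nu$ be a probability measure on finitely many points off the support, with $H_\nu=\int hh^Td\nu$ nonsingular. Such matrices $H_\nu$ come arbitrarily close to $H$. Put $d\mu=d\nu/g$.

Consider the map $\zeta\mapsto\sum w_ia_i(Du_i\zeta_i)^T$ into the $s\times r$ matrices. A matrix $GE_0$ is orthogonal to its range iff $a_i^TGE_0Du_i=0$ for all $i$. So the map is onto, by (R3). Choose $\zeta$ with image $-\int au^Td\mu$.

For small $t>0$, let $\xi_t$ consist of the measure $t\mu$ together with weights $(1-t\mu(\mathcal X))w_i$ at the points $x_i+t\zeta_i$, the shifts being made in the free coordinates. In the regression functions $(a,v,u)$, its information matrix has blocks

$$\begin{aligned}
M_{aa}&=C+O(t), & M_{av}&=O(t), & M_{au}&=O(t^2),\\
M_{vv}&=V+O(t), & M_{vu}&=O(t), & M_{uu}&=tH_\nu+O(t^2).
\end{aligned}$$

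Eliminating $v$ changes each remaining block by $O(t^2)$. Eliminating $u$ next changes the $aa$ block by $O(t^3)$. Hence $M^*(\xi_t)=M_{aa}+O(t^2)$, and

$$\ell(\xi_t)=-\operatorname{tr}G(M_{aa}-C)+O(t^2)=\int g\,d\xi_t+O(t^2).$$

Since $g(x_i+t\zeta_i)=O(t^2)$, we obtain

$$\ell(\xi_t)=t+O(t^2),\qquad |M_{22}(\xi_t)|=|V|\,|H_\nu|\,t^r(1+O(t)). \tag{4.2}$$

Part (a) follows from (4.1) and (4.2).

For (b), a minimizer exists by lower semicontinuity. Use (4.2) with $t=r\varepsilon$, and let $H_\nu$ approach $H$. This gives

$$\ell(\xi_\varepsilon)-\varepsilon\log|M_{22}(\xi_\varepsilon)|\le r\varepsilon-\varepsilon\log\big[|V||H|(r\varepsilon)^r\big]+o(\varepsilon).$$

Since $|M_{22}|$ is bounded above, $\ell(\xi_\varepsilon)\to0$. So $\xi_\varepsilon\to\xi^*$, and (4.1) applies. Put $\rho=\ell(\xi_\varepsilon)/(r\varepsilon)$ and $t_\varepsilon=\int g\,d\xi_\varepsilon$. Substituting (4.1) and dividing by $\varepsilon$ yields

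$$r(\rho-1-\log\rho)+r\log\frac{\ell(\xi_\varepsilon)}{t_\varepsilon}+\log\frac{|H|}{|H(\xi_\varepsilon)|}\le o(1).$$

The three terms are nonnegative, so each tends to zero. The first two give the estimates of $\ell(\xi_\varepsilon)$ and $t_\varepsilon$. The third gives $H(\xi_\varepsilon)\to H$, because $H$ is the unique maximizer in the compact set $\mathcal H$. □

**5. Examples.** Table I lists the possible support sizes for regular models in a few cases.

TABLE I. *Numbers of support points which occur on open sets of models*

| $q$ | $s$ | $k$ | Singular optimum | Nonsingular optimum |
|---|---|---|---|---|
| 1 | 1 | 5 | 3, 4 | 5 |
| 1 | 2 | 3 | 2 | 3 to 5 |
| 2 | 2 | 6 | 3 to 5 | 6 to 11 |
| 3 | 3 | 10 | 5 to 9 | 10 to 27 |

The remaining examples use $D_s$-optimality. The problem treated in [4] has $\mathcal X=[-1,1]$, $y=x$ and $z=(1,x^2,x^3,x^4)$. Its optimal design, due to Studden [17], has weight $1/18$ at $\pm1$ and $4/9$ at $\pm1/2$. Here

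$$a=x-\tfrac43x^3,\qquad g=(1-x^2)(4x^2-1)^2,\qquad u\propto(1-x^2)(4x^2-1).$$

Condition (R1) can be read from $g$. Conditions (R2) and (R4) hold because the four regression vectors are independent. Condition (R3) holds because $u'(1/2)\ne0$.

So this model is regular, and its singularity does not depend on its symmetry. Every sufficiently close model, symmetric or not, has a singular optimal design on four points. The manifold of Theorem 3.1 consists of the supports $\{-1,-x,x,1\}$.

Since $h^2\propto1-x^2$, Theorem 4.1 shows that $\nu_\varepsilon$ converges to the point mass at 0. As $g(0)=1$, the barrier design puts mass $\varepsilon+o(\varepsilon)$ in any small fixed neighborhood of 0. This identifies the small mass which, as reported in [4], the barrier iterations kept readjusting. The loss is $\varepsilon+o(\varepsilon)$, against the bound $4\varepsilon$.

A barrier need not create a support point far from the old ones. For the quadratic coefficient in cubic regression on $[-1,1]$, the optimum has weights $1/4,1/2,1/4$ at $-1,0,1$. Here $g=4x^2(1-x^2)$ and $u\propto x(1-x^2)$, and the model is regular for the same reasons. Again $h^2\propto1-x^2$, but its supremum is now approached at a support point. The barrier spreads the central mass out, with

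$$\int_{-1/2}^{1/2}x^2\,d\xi_\varepsilon=\varepsilon/4+o(\varepsilon).$$

Finally, consider the three linear coefficients in full quadratic regression on $[-1,1]^3$. The $2^3$ factorial design has $M^*=I$, and $B=0$ is a certificate. It has 8 support points but rank 7, with $k=10$. So the model is not regular. Arbitrarily close to it are models whose unique optimal design is either nonsingular or saturated.

## REFERENCES

[1] AHIPASAOGLU, S. D. and TODD, M. J. (2013). A modified Frank–Wolfe algorithm for computing minimum-area enclosing ellipsoidal cylinders: theory and algorithms. *Comput. Geom.* **46** 494–519.

[2] ALIZADEH, F., HAEBERLY, J.-P. A. and OVERTON, M. L. (1997). Complementarity and nondegeneracy in semidefinite programming. *Math. Programming* **77** 111–128.

[3] ATKINSON, A. C. and COX, D. R. (1974). Planning experiments for discriminating between models. *J. Roy. Statist. Soc. Ser. B* **36** 321–334.

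[4] ATWOOD, C. L. (1980). Convergent design sequences, for sufficiently regular optimality criteria, II: singular case. *Ann. Statist.* **8** 894–912.

[5] DI DIO, P. J. and SCHMÜDGEN, K. (2018). The multidimensional truncated moment problem: Carathéodory numbers. *J. Math. Anal. Appl.* **461** 1606–1638.

[6] DUVAL, V. and PEYRÉ, G. (2015). Exact support recovery for sparse spikes deconvolution. *Found. Comput. Math.* **15** 1315–1355.

[7] GOLDFARB, D. and SCHEINBERG, K. (1998). Interior point trajectories in semidefinite programming. *SIAM J. Optim.* **8** 871–886.

[8] HARMAN, R. (2027). Compound determinant criteria for optimal experimental design. arXiv:2612.50308.

[9] HETTICH, R. and KORTANEK, K. O. (1993). Semi-infinite programming: theory, methods, and applications. *SIAM Rev.* **35** 380–429.

[10] JONGEN, H. TH., JONKER, P. and TWILT, F. (2000). *Nonlinear Optimization in Finite Dimensions.* Kluwer, Dordrecht.

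[11] KIEFER, J. (1961). Optimum designs in regression problems, II. *Ann. Math. Statist.* **32** 298–325.

[12] MELAS, V. B. (2006). *Functional Approach to Optimal Experimental Design.* Springer, New York.

[13] PATAKI, G. (1998). On the rank of extreme matrices in semidefinite programs and the multiplicity of optimal eigenvalues. *Math. Oper. Res.* **23** 339–358.

[14] PUKELSHEIM, F. (1980). On linear regression designs which maximize information. *J. Statist. Plann. Inference* **4** 339–364.

[15] SILVEY, S. D. (1978). Optimal design measures with singular information matrices. *Biometrika* **65** 553–559.

[16] STIGLER, S. M. (1971). Optimal experimental design for polynomial regression. *J. Amer. Statist. Assoc.* **66** 311–318.

[17] STUDDEN, W. J. (1968). Optimal designs on Tchebycheff points. *Ann. Math. Statist.* **39** 1435–1447.
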